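\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\newcommand{\papertitle}{Gaussian Optimality Beyond Two Parties: R\'enyi Entanglement and State Distribution over a Star Network}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Fid}{\mathsf F}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fh}{\mathfrak h}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\papertitle}
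\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every bosonic Gaussian state is a mixture of displaced copies of one
pure Gaussian state. For two parties, such mixtures were recently
shown to attain the R\'enyi entanglement of formation of every order
above one. We extend this theorem to any number of parties, each with
finitely many modes. The order is replaced by one weight in $[0,1]$
per party, and we assume that the weights are all at most $1/2$ or all
at least $1/2$. This covers all equal weights and all bipartite orders
above one. On finite-energy Gaussian states the resulting measures are
attained by Gaussian decompositions, and they are additive and strongly
superadditive. Consequently every such state has a Gaussian closest
fully separable state in fidelity, and its fully separable fidelity is
multiplicative. We also find the exact strong converse exponent for
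distributing a Gaussian state from a central hub under a limit on the
total entanglement of the links.
\end{abstract}

\maketitle

Squeezed light and beam splitters entangle many laboratories as readily
as two \cite{vanLoock}. Quantifying that entanglement is harder. The
standard measures of a mixed state are optimizations over all of its
pure-state decompositions, and for a Gaussian state almost all of these
are non-Gaussian. Keeping only the Gaussian ones gives a problem about
covariance matrices \cite{Wolf}, but in principle only an upper bound.

For two parties the bound is now known to be exact. This was proved
for the entanglement of formation of symmetric two-mode states
\cite{Giedke}, of all two-mode states \cite{Adesso}, and of all
multimode states \cite{GA1}. Gao and Adesso then proved it, together
with additivity, at every R\'enyi order $\alpha\in(1,\infty]$
\cite{GA2}. Their theorem identifies the closest separable state across
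any one cut and the strong converse exponent of entanglement dilution.

With three or more parties, recent work has clarified which Gaussian
states are separable or genuinely multipartite entangled
\cite{Yang,Shchukin}. A multipartite entanglement of formation
\cite{Szalay} has been studied under the restriction to Gaussian
decompositions \cite{Onoe}. The bipartite theorems do not remove that
restriction, since different cuts may favor different decompositions.
Nor do they determine the distance to the fully separable states,
which is not a property of any single cut. Their proofs use the Schmidt
decomposition, which has no multipartite counterpart.

Here we prove Gaussian optimality for any number of parties
(Theorem~\ref{thm:main}). The measures carry one weight per party, and
the theorem holds when all weights lie on the same side of $1/2$. Its
two-party case is the main theorem of Ref.~\cite{GA2}. Along the line
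of equal weights it runs from the sum of the marginal entropies
(Corollary~\ref{cor:vn}) to the multipartite geometric entanglement
(Corollary~\ref{cor:sep}), and the values in between give an exact
strong converse exponent for a star network (Theorem~\ref{thm:star}).
In place of the Schmidt decomposition we use a product rule for the
second-order conditions of optimality, which is valid for non-Gaussian
states as well.

\emph{R\'enyi entanglement of $k$ parties.}---Let $A_1,\ldots,A_k$ hold
$d<\infty$ modes in total, with quadratures obeying
$[R_a,R_b]=i\Omega_{ab}$. We write $\rho_V$ for the centered Gaussian
state with covariance $V_{ab}=\Tr\rho_V\{R_a,R_b\}$, where
$V+i\Omega\ge0$ \cite{Serafini}. Means can be removed locally and play
no role in the results. A covariance $\Gamma$ is pure if
$\Gamma\Omega\Gamma=\Omega$, and $\psi_\Gamma$ is then the corresponding
pure state. Logarithms are natural.

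For weights $\bg\in[0,1]^k$ and any pure state $\psi$, define
\begin{equation}
 N_\bg(\psi)=\sup_{\sigma_1,\ldots,\sigma_k}
 \langle\psi|\sigma_1^{\gamma_1}\otimes\cdots\otimes
 \sigma_k^{\gamma_k}|\psi\rangle
 \label{eq:N}
\end{equation}
and $e_\bg=-\log N_\bg$. Each $\sigma_i$ ranges over all states of
$A_i$, and $\sigma^0=\id$. For equal weights $0<\gamma<1$, the ratio
$e_\bg/\gamma$ is the Petz--R\'enyi divergence of order $1-\gamma$ from
$\psi$ to the nearest product state. Multipartite interpolations
between marginal R\'enyi entropies were constructed in a similar spirit
by Vrana \cite{Vrana}.

Local measurements cannot decrease $N_\bg$ on average. Indeed, with the
other $\sigma_j$ fixed, the supremum over $\sigma_1$ is a Schatten norm
of a filtered marginal on $A_2\cdots A_k$, and measuring $A_1$ splits
that marginal into a sum.

Three special cases locate the family. For $k=2$ and $t=1-1/\alpha$,
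H\"older's inequality, with equality at $\sigma_i\propto\psi_{A_i}^\alpha$,
gives
\begin{equation}
 e_{(t/2,\,t/2)}(\psi)=t\,S_\alpha(\psi_{A_1}),\qquad 1<\alpha\le\infty,
 \label{eq:bipartite}
\end{equation}
where $S_\alpha$ is the R\'enyi entropy. At $\bg=\bm1=(1,\ldots,1)$,
$N_\bg$ is the largest squared overlap with a product vector
\cite{WeiGoldbart}. Finally, for a probability vector $\bm w$ and
$0<s<1$,
\begin{equation}
 \sum_iw_iS_{1/(1-s)}(\psi_{A_i})\le\frac{e_{s\bm w}(\psi)}s
 \le\sum_iw_iS_1(\psi_{A_i}).
 \label{eq:squeeze}
\end{equation}
The left inequality is H\"older's for the commuting operators
$\sigma_i^s$. The right one is Jensen's at $\sigma_i=\psi_{A_i}$.

\emph{Optimal decompositions.}---As in Ref.~\cite{GA2}, there are two
extensions to a mixed state, depending on whether the logarithm is
taken before or after averaging:
\begin{align}
 E^{\rm av}_\bg(\rho)&=\inf_\mu\int e_\bg(\psi)\,\dd\mu,\\
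 E^{\rm c}_\bg(\rho)&=-\log\sup_\mu\int N_\bg(\psi)\,\dd\mu .
\end{align}
Here $\mu$ runs over all pure-state ensembles with average $\rho$.
Every pure $\Gamma\le V$, called a seed, gives an ensemble of $\rho_V$
made of displaced copies of $\psi_\Gamma$ \cite{Wolf}. Displacements are
local unitaries, so $E^{\rm c}_\bg(\rho_V)\le E^{\rm av}_\bg(\rho_V)\le
G_\bg(V)$, with
\begin{equation}
 G_\bg(V)=\min_{\Gamma\le V,\ \Gamma\ {\rm pure}}e_\bg(\psi_\Gamma).
\end{equation}
Let $\cD=[0,\tfrac12]^k\cup[\tfrac12,1]^k$.

\begin{theorem}[Multipartite Gaussian optimality]\label{thm:main}
For every $k$, every finite-energy $k$-partite Gaussian state $\rho_V$
of finitely many modes, and every $\bg\in\cD$,
\begin{equation}
 E^{\rm av}_\bg(\rho_V)=E^{\rm c}_\bg(\rho_V)=G_\bg(V).
 \label{eq:main}
\end{equation}
In evaluating $G_\bg$, the $\sigma_i$ in Eq.~\eqref{eq:N} may be
restricted to Gaussian states, and $G_\bg$ is constant on
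$[\frac12,1]^k$. If the modes are split into two groups, each shared
among the parties, with marginal covariances $V_1,V_2$, then
\begin{equation}
 G_\bg(V)\ge G_\bg(V_1)+G_\bg(V_2),
 \label{eq:super}
\end{equation}
with equality when $V=V_1\oplus V_2$.
\end{theorem}

The End Matter describes the argument, and the Supplemental Material
gives it in full. By Eq.~\eqref{eq:bipartite}, the case $k=2$ recovers
Theorem~1 of Ref.~\cite{GA2} at all its orders.

The seeds of $V$ form a compact set, on which marginal R\'enyi
entropies converge uniformly to von Neumann entropies. Letting
$s\downarrow0$ in Eq.~\eqref{eq:squeeze} therefore shows that the
Gaussian restriction in Ref.~\cite{Onoe} loses nothing.

\begin{corollary}[Von Neumann limit]\label{cor:vn}
For $\rho_V$ as above and all $w_i\ge0$,
\begin{equation}
 \inf_\mu\int\sum_iw_iS_1(\psi_{A_i})\,\dd\mu
 =\min_{\substack{\Gamma\le V\\ \Gamma\ {\rm pure}}}
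 \sum_iw_iS_1(\psi_{\Gamma,A_i}).
 \label{eq:vn}
\end{equation}
The common value is $\lim_{s\downarrow0}G_{s\bm w}(V)/s$.
\end{corollary}

\emph{The closest fully separable state.}---Let $\Sep$ be the closed
convex hull of the $k$-fold product states, and put
$F_\Sep(\rho)=\sup_{\sigma\in\Sep}\Fid(\rho,\sigma)$, where
$\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The multipartite
geometric entanglement is $1-F_\Sep$, and
$-\log F_\Sep=E^{\rm c}_{\bm1}$ \cite{WeiGoldbart,Streltsov}.

\begin{corollary}[Fully separable fidelity]\label{cor:sep}
For $\rho_V$ as above,
\begin{equation}
 F_\Sep(\rho_V)=\max_{\Gamma,\,\Gamma_\otimes}
 \det\Bigl(\frac{\Gamma+\Gamma_\otimes}2\Bigr)^{-1/2},
 \label{eq:sep}
\end{equation}
where $\Gamma\le V$ is pure and $\Gamma_\otimes$ is a direct sum of $k$
local pure covariances. For an optimal pair, the Gaussian state with
covariance $V-\Gamma+\Gamma_\otimes$ is a closest fully separable state.
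Moreover
$F_\Sep(\rho_V\otimes\rho_{V'})=F_\Sep(\rho_V)F_\Sep(\rho_{V'})$.
\end{corollary}

A source whose fidelity with $\rho_V$ exceeds this number is entangled,
whether or not its noise is Gaussian. Merging parties gives the
threshold for any coarser partition. The End Matter evaluates it for
noisy Greenberger--Horne--Zeilinger (GHZ) states.

\emph{Distribution over a star network.}---Suppose a hub shares a
maximally entangled state of rank $M_i$ with party $i$. Using local
operations and classical communication (LOCC) among all nodes, the
parties try to end up with $\rho_V^{\otimes n}$. The reachable states
are mixtures of pure states with local ranks at most $M_i$
\cite{Huber}. Theorem~\ref{thm:main} bounds the best fidelity by
\begin{equation}
 F_n(M_1,\ldots,M_k)\le e^{-nG_\bg(V)}\prod_iM_i^{\gamma_i},
 \qquad\bg\in\cD .
 \label{eq:oneshot}
\end{equation}
Now fix only the total budget, $\sum_i\log M_i\le n\mathcal R$, and let
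$F_n(\mathcal R)$ be the best fidelity over all allocations. Write
$G_\gamma$ for $G_\bg$ with all weights equal to $\gamma$, and
$E_{\rm tot}(V)$ for Eq.~\eqref{eq:vn} with all $w_i=1$.

\begin{theorem}[Strong converse exponent]\label{thm:star}
For $\rho_V$ as above and every total rate $\mathcal R\ge0$,
\begin{equation}
 \lim_{n\to\infty}-\frac1n\log F_n(\mathcal R)
 =\max_{0\le\gamma\le1/2}\bigl[G_\gamma(V)-\gamma\mathcal R\bigr].
 \label{eq:star}
\end{equation}
The exponent is positive exactly when $\mathcal R<E_{\rm tot}(V)$. For
$\mathcal R>E_{\rm tot}(V)$ the fidelity tends to one.
\end{theorem}

Thus $E_{\rm tot}$ is the total link entanglement needed per copy. For
$k=2$ both links have the same rank at the optimum, and
Eq.~\eqref{eq:star} is the dilution exponent of Ref.~\cite{GA2} at rate
$\mathcal R/2$.

\emph{Discussion.}---For weights in $\cD$, the optimality of Gaussian
decompositions does not depend on having only two parties. The
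geometric entanglement, the total cost on a star network, and the decay
of fidelity below that cost all reduce to optimizations over
single-copy covariance matrices.

We have not treated weights outside $\cD$, where some exceed $1/2$ and
others fall below it. They are the natural route to the exact exponent
when each link has its own prescribed rate, a setting in which we prove
only the converse bound~\eqref{eq:oneshot}. The fidelity with
biseparable states, which mix different cuts, also lies outside our
results.

\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}
\section*{End Matter}

\emph{Why the optimizers are Gaussian.}---Following Ref.~\cite{GA2}, we
seek a Gaussian operator $K$ with $\Tr\rho_VK=1$ such that
\begin{equation}
 N_\bg(\psi)\le e^{-G_\bg(V)}\langle\psi|K|\psi\rangle
 \label{eq:Kbound}
\end{equation}
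for all $\psi$. Averaging then bounds every ensemble. We prove this
bound with a little added noise, which is removed at the end. The task
is to maximize jointly over $\psi$ and the $\sigma_i$. We place an
arbitrary maximizer next to a Gaussian stationary point and mix the two
on beam splitters. The objective does not change, so its Hessian
vanishes in this direction. On the other hand, the Hessian at such a
product is strictly negative in every direction that correlates the two
copies of the $\sigma_i$. Hence the beam splitters create no
correlations, and the maximizer is Gaussian.

Rotating two copies is a classical way to identify Gaussian extremizers
\cite{Lieb,Carlen,GengNair}. That second-order conditions can survive
tensor products was discovered for minimum output entropies by Gour and
Friedland \cite{GourFriedland} and by Gour and Kemp \cite{GourKemp}.
Second variations at regularized optimizers also underlie
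Ref.~\cite{GA1}. Our new ingredient is the product rule for one vector
and any number of local states, Lemma~\ref{lem:tensor}.

\emph{Noisy GHZ states.}---Let each party hold one mode, and let $V$ be
permutation invariant with no position--momentum correlations. Denote
its position and momentum entries by $(x_+,y_+)$ for the symmetric mode
and by $(x_-,y_-)$ for the $k-1$ relative modes.

The matrix geometric mean preserves both constraints in
Eq.~\eqref{eq:sep}, and its joint concavity \cite{KuboAndo} makes
$\log\det(\Gamma+\Gamma_\otimes)$ convex along geometric-mean paths. The
optimal pairs thus form a compact, geodesically convex set in a
nonpositively curved space. Its circumcenter is an optimal pair fixed
by permutations and time reversal \cite{Bridson}. Such a seed has
position entries $z_\pm\in[1/y_\pm,x_\pm]$, and the product state has a
single entry $z$. Each normal mode contributes the factor
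$\sech[\frac12\log(z_\pm/z)]$. Therefore
\begin{equation}
 F_\Sep(\rho_V)=\max_{0\le s\le r}\ \sech(r-s)\,\sech^{k-1}s ,
\end{equation}
where $r=\max\{0,-\frac12\log(x_+y_-),-\frac12\log(x_-y_+)\}$. This is
$\sech^2(r/2)$ for $k=2$, in agreement with Ref.~\cite{GA2}. At fixed
$r$ it tends to $\sech r$ as $k\to\infty$.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\providecommand{\theHtheorem}{}
\renewcommand{\theHtheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bfseries Supplemental Material}\\[4pt]
{\large \papertitle}
\end{center}

Section~\ref{sm:scalar} proves two inequalities for hyperbolic
functions, and Sec.~\ref{sm:tensor} turns them into the product rule
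for second-order conditions. The rule is then applied twice: to all
states in Sec.~\ref{sm:max}, and to Gaussian seeds in
Sec.~\ref{sm:planes}. Section~\ref{sm:main} completes the proof of
Theorem~\ref{thm:main}, and Sec.~\ref{sm:fidelity} proves
Corollary~\ref{cor:sep} and Theorem~\ref{thm:star}. These last two
sections follow the plan of Ref.~\cite{GA2}. The only result imported
from that paper is Lemma~\ref{lem:K}.

We use the standard calculus of Gaussian operators \cite{Serafini}.
Products, partial traces and positive powers of Gaussian operators are
Gaussian, and the covariance of the result does not depend on the means
of the factors. The largest eigenvalue of a Gaussian state is simple.
Its eigenvector is Gaussian, with covariance determined by that of the
state. For centered states,
$\Tr\rho_V\rho_{V'}=\det[(V+V')/2]^{-1/2}$.

\section{Two scalar inequalities}
\label{sm:scalar}

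Fix $0<\gamma<1/2$, and put $\gb=1-\gamma$ and $\delta=1-2\gamma$. For
real $t$ define
\begin{equation}
 C=\cosh t,\qquad F=\frac{\sinh\gb t}{\sinh\gamma t},\qquad
 H=\frac{\tanh\gb t}{\tanh\gamma t},\qquad
 \Lambda=C+F=\sinh t\coth\gamma t,\qquad
 \ell=\frac{1-\gamma^2}{1-\gb^2}.
\end{equation}
These functions are even and positive, and are extended continuously to
$t=0$. A prime means evaluation at a second point $t'$. The addition
formulas give
\begin{equation}
 C+\frac1F=\frac\Lambda H,\qquad
 r:=\frac{H-1}{H+1}=\frac{\sinh\delta t}{\sinh t}.
 \label{eq:identities}
\end{equation}
In particular $H>1$, and $H$ is strictly decreasing in $|t|$.

\begin{lemma}\label{lem:scalar1}
For all real $t,t'$, with $c=CC'$ and $\hat H=\sqrt{HH'}$,
\[
 \frac{1+c\hat H}{c+\hat H}\le\ell .
\]
\end{lemma}

\begin{proof}
Applying the increasing map $x\mapsto(x-1)/(x+1)$, the claim becomes
\begin{equation}
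 \vartheta\,\frac{\hat H-1}{\hat H+1}\le\frac{2\delta}{3-\delta^2},
 \qquad\vartheta=\frac{c-1}{c+1}.
 \label{eq:cayley}
\end{equation}
We may assume $t,t'\ge0$ and $c>1$. The product formula for $\sinh$ gives
\[
 \frac\delta r=\prod_{m\ge1}
 \Bigl[1+\frac{(1-\delta^2)t^2}{m^2\pi^2+\delta^2t^2}\Bigr]
 \ge1+(1-\delta^2)\sum_{m\ge1}\frac{t^2}{m^2\pi^2+t^2}
 =1+\frac{1-\delta^2}2(t\coth t-1).
\]
In terms of $\omega=1/(1+t\coth t)\in(0,\frac12]$, this has the two
equivalent forms
\[
 \frac{H-1}{H+1}\le\frac{2\delta\omega}{1-\delta^2+2\delta^2\omega},
 \qquad
 H\le\frac{\gb(\gamma+\delta\omega)}{\gamma(\gb-\delta\omega)} .
\]
The logarithm of the last expression is concave in $\omega$ on
$[0,\frac12]$, because $\gamma+\delta\omega\le\gb-\delta\omega$ there.
Hence both bounds hold for $\hat H$ with
$\bar\omega=(\omega+\omega')/2$ in place of $\omega$. Since
$3-\delta^2=3(1-\delta^2)+2\delta^2$ and $\vartheta\le1$,
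Eq.~\eqref{eq:cayley} follows once we show $3\vartheta\bar\omega\le1$.

We first check that
\begin{equation}
 3\omega\le\frac12+\frac4{C+3},\qquad\text{equivalently}\qquad
 (5-t\coth t)(\cosh t+11)\le48 .
 \label{eq:omega}
\end{equation}
For $t\le3/2$, the series above gives
$t\coth t\ge1+\frac{t^2}{3}(1+t^2/\pi^2)^{-1}\ge1+t^2/4$. Also
$\cosh t\le1+2t^2/3$ on this interval, and
$(4-t^2/4)(12+2t^2/3)\le48$. For $3/2\le t\le5$, the left side is at
most $(5-t)(\cosh t+11)$. This function is below $47$ at $t=3/2$, and
its derivative is at most $(4-t)e^t/2-11\le e^3/2-11<0$. For $t\ge5$
the left side is negative.

By Eq.~\eqref{eq:omega}, it remains to show
$4/(C+3)+4/(C'+3)\le1+4/(c-1)$. Clearing denominators, this is
\[
 (C+C')(c-13)\le c^2-12c+51 .
\]
The right side is positive, which settles $c\le13$. For $c>13$, use
$C+C'\le c+1$ and $(c+1)(c-13)=c^2-12c-13$.
\end{proof}

\begin{lemma}\label{lem:scalar2}
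For all real $t,t'$ there are real $u,u'$ such that
\begin{equation}
 \mathcal C:=F'\,\frac{e^t(1+u)^2+e^{-t}(1-u)^2}4
 +F\,\frac{e^{t'}(1+u')^2+e^{-t'}(1-u')^2}4
 +FF'\frac{(u+u')^2}4+\ell\,\frac{(u-u')^2}4\le F(t+t').
 \label{eq:cost}
\end{equation}
\end{lemma}

\begin{proof}
The minimum of $\mathcal C$ over $(u,u')$ is continuous and symmetric in
$(t,t')$, so we may assume $|t|>|t'|>0$. Put $P=\tanh\gamma t$ and
$g=\cosh\gb t/\cosh\gamma t$, so that $F=Hg$. Completing squares gives
\[
 2\mathcal C=F'g+Fg'+F'\Lambda(u+P)^2+F\Lambda'(u'+P')^2
 -\tfrac12(FF'-\ell)(u-u')^2 .
\]
Define
\[
 \Delta=P-P',\qquad
 \mu=\frac1{F'\Lambda}+\frac1{F\Lambda'},\qquad
 \nu=\frac{P^2-P'^2}{gg'(H'-H)}>0 .
\]
From $F(t+t')=gg'(HP+H'P')/(P+P')$ we get
$F'g+Fg'-2F(t+t')=\Delta^2/\nu$. The choice
$u=-P-\Delta/(\nu F'\Lambda)$, $u'=-P'+\Delta/(\nu F\Lambda')$ then yields
\[
 2\mathcal C-2F(t+t')=\frac{\Delta^2(\mu+\nu)}{\nu^2}
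 \Bigl[1-\tfrac12(FF'-\ell)(\mu+\nu)\Bigr].
\]
It suffices to prove $FF'-2/(\mu+\nu)\ge\ell$.

Let $h=1/H$, $x=\sinh\gamma t/\sinh t$ and $\bar x=\sinh\gb t/\sinh t$.
Then
\[
 F=\frac{\bar x}x,\qquad 1-P^2=\bar x^2(1+h)^2,\qquad
 \frac F\Lambda=\bar x^2(1+h),\qquad
 r=\frac{1-h}{1+h}=\bar x^2-x^2 .
\]
Substitution gives
\[
 FF'(\mu+\nu)=\frac F\Lambda+\frac{F'}{\Lambda'}+\frac{P^2-P'^2}{h-h'}
 =\frac{(1+h)(1+h')(\bar x'^2-\bar x^2)}{h-h'}
 =\frac{2(\bar x'^2-\bar x^2)}{r'-r},
\]
and therefore
\[
 FF'-\frac2{\mu+\nu}=FF'\,\frac{x'^2-x^2}{\bar x'^2-\bar x^2}
 =\frac{\sinh a_\gamma}{\sinh a_{\gb}},\qquad
 a_\gamma=\log\frac{x'}x,\quad a_{\gb}=\log\frac{\bar x'}{\bar x}.
\]
For $\beta\in\{\gamma,\gb\}$, the partial fraction expansion of $\coth$
shows that
\[
 a_\beta=\int_{|t'|}^{|t|}(\coth s-\beta\coth\beta s)\,\dd s
 =(1-\beta^2)\int_{|t'|}^{|t|}\sum_{m\ge1}
 \frac{2s\,m^2\pi^2}{(m^2\pi^2+s^2)(m^2\pi^2+\beta^2s^2)}\,\dd s .
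\]
Since $\gamma<\gb$, we have $a_\gamma\ge\ell a_{\gb}>0$. As $\ell\ge1$,
convexity of $\sinh$ gives $\sinh a_\gamma\ge\ell\sinh a_{\gb}$.
\end{proof}

\section{Second-order conditions survive tensor products}
\label{sm:tensor}

In this section $0<\gamma_i<1/2$ for all $i$. Given a faithful state
$\sigma=\sum_ms_m|m\rangle\langle m|$, equip operators with the inner
product
$\langle Y,\tilde Y\rangle=\sum_{ml}\sqrt{s_ms_l}\,\overline{Y_{ml}}\tilde Y_{ml}$.
From now on $t$ is the self-adjoint map that multiplies $Y_{ml}$ by
$\frac12\log(s_l/s_m)$. Taking adjoints reverses its sign, and
\[
 \Tr\sigma Y^\dagger Y=\langle Y,e^tY\rangle,\qquad
 \Tr\sigma YY^\dagger=\langle Y,e^{-t}Y\rangle .
\]
If $\sigma$ is centered and Gaussian, the ladder operators of its normal
modes are eigenvectors of $t$ with nonzero eigenvalues.

A \emph{datum} consists of the following objects.
\begin{enumerate}
\item A unit vector $\Xi$ of $A_1\cdots A_k$ and an environment, whose
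marginals $\sigma_i$ are faithful.
\item A Hilbert space $\fh$, a bounded operator $T$ from $\fh$ to the
space containing $\Xi$, and a bounded symmetric bilinear form
$\varkappa$ on $\fh$.
\item For each $i$, a finite-dimensional space $\cY_i$ of operators on
$A_i$ that is closed under adjoints and under $t$. Its elements are
either finite matrices in the eigenbasis of $\sigma_i$ or, for centered
Gaussian $\sigma_i$, linear combinations of quadratures.
\end{enumerate}
On $\cY=\bigoplus_i\cY_i$, the symbols $C,F,H,\Lambda,\ell$ denote
block-diagonal operators, formed in block $i$ from its own $t$ and
$\gamma_i$. Write $Y\Xi=\sum_iY_i\Xi$, and define a Hermitian operator
$Z$ with zero diagonal blocks by
$\langle Y,ZY\rangle=\sum_{i\ne j}\langle Y_i\Xi,Y_j\Xi\rangle$. For
$\eta\in\fh$ and Hermitian $Y_i$, set
\begin{equation}
 Q(\eta,Y)=2\|\eta\|^2-2\|T\eta\|^2-2\re\varkappa(\eta,\eta)
 -4\re\langle T\eta,Y\Xi\rangle+\langle Y,(F-Z)Y\rangle .
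 \label{eq:Q}
\end{equation}
This will be the negative of a Hessian.

The product of a datum with a second, primed datum is given by
$\Xi\otimes\Xi'$, $\fh\otimes\fh'$, $T\otimes T'$,
$\varkappa\otimes\varkappa'$ and $\cY_i\otimes\cY_i'$. We mark its objects
by double primes. Thus $t''=t+t'$ and $F''=F(t+t')$.

\begin{lemma}[Product rule]\label{lem:tensor}
Suppose $Q\ge0$ and $Q'(\eta,Y)\ge c_0\langle Y,F'Y\rangle$ for some
$c_0\ge0$. Then
\[
 Q''(\eta,Y)\ge c_0\Bigl\langle Y,\frac{F'}{2C}\,Y\Bigr\rangle .
\]
\end{lemma}

\begin{proof}
For block operators let $(M\odot M')_{ab}=M_{ab}\otimes M'_{ab}$. This is
a compression of $M\otimes M'$, so it is positive when both factors are.
Note that $Z''=Z\odot Z'$.

\emph{Three positive forms.} On triples
$v=(\eta,\bar\zeta,Y)\in\fh\oplus\bar\fh\oplus\cY$, with $Y$ no longer
Hermitian, define the Hermitian form
\[
 \mathsf Z(v)=\|T\eta\|^2+\|T\zeta\|^2+2\re\varkappa(\eta,\zeta)
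 +2\re\langle T\eta,Y\Xi\rangle+2\re\langle T\zeta,Y^\dagger\Xi\rangle
 +\langle Y,ZY\rangle .
\]
We regard it as an operator with $k+2$ blocks in each row, so that
$\mathsf Z''=\mathsf Z\odot\mathsf Z'$. Operators of different parties
commute, which gives
$\langle Y^\dagger,ZY^\dagger\rangle=\langle Y,ZY\rangle$. Hence
$\mathsf Q=\diag(1,1,F)-\mathsf Z$ is invariant under the conjugation
$(\eta,\bar\zeta,Y)\mapsto(\zeta,\bar\eta,Y^\dagger)$. On the fixed
vectors it equals $Q$. Splitting a vector into real and imaginary parts
shows that $\mathsf Q\ge0$ and $\mathsf Q'\ge c_0\diag(0,0,F')$. Two
further forms are positive for every datum:
\begin{align*}
 \mathsf A&=\mathsf Z+\diag(0,e^t)\quad\text{on }\fh\oplus\cY,&
 \mathsf A(\eta,Y)&=\|T\eta+Y\Xi\|^2,\\
 \mathsf B&=\mathsf Z+\diag(0,e^{-t})\quad\text{on }\bar\fh\oplus\cY,&
 \mathsf B(\bar\zeta,Y)&=\|T\zeta+Y^\dagger\Xi\|^2 .
\end{align*}
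Restricting all three to $\cY$ gives
\begin{equation}
 0\le Z+e^{\pm t}\le F+e^{\pm t}.
 \label{eq:sandwich}
\end{equation}

\emph{An upper bound on $Z''$.} If $0\le M\le M_1$ with $M_1$
invertible, then $MM_1^{-1}M\le M$. Apply this to
Eq.~\eqref{eq:sandwich} and a vector $Y$ in a single block $\cY_i$.
Since $ZY$ has no component in that block, we obtain
\[
 \|(F+e^{\pm t})^{-1/2}ZY\|^2\le\langle Y,(e^{\mp t}+1/F)^{-1}Y\rangle .
\]
Use the two versions on the respective parts of $Y=Y_++Y_-$, where
$Y_\pm=(e^{\mp t}+1/F)(2C+2/F)^{-1}Y$. Add them, using
$|z_++z_-|^2/(m_++m_-)\le|z_+|^2/m_++|z_-|^2/m_-$ in an eigenbasis of
$t$. With Eq.~\eqref{eq:identities}, the result is
\begin{equation}
 \|\Lambda^{-1/2}ZY\|^2\le\langle Y,(H/\Lambda)Y\rangle,
 \qquad Y\in\cY_i .
 \label{eq:column}
\end{equation}
The same holds for $Z'$. For $Y,\tilde Y\in\cY''$ we have
\[
 \langle Y,Z''\tilde Y\rangle=\sum_{i\ne j}
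 \bigl\langle(\Lambda^{-1/2}Z_{ji}\otimes\Lambda'^{1/2})Y_i,\,
 (\Lambda^{1/2}\otimes\Lambda'^{-1/2}Z'_{ij})\tilde Y_j\bigr\rangle,
\]
with inner products in $\cY_j\otimes\cY_i'$. Cauchy--Schwarz and
Eq.~\eqref{eq:column} give $\|D_1^{-1/2}Z''D_2^{-1/2}\|\le1$ for the
commuting operators $D_1=H\Lambda'/\Lambda$ and
$D_2=H'\Lambda/\Lambda'$. This contraction is similar, through
$(D_1/D_2)^{1/4}$, to the Hermitian operator
$\hat H^{-1/2}Z''\hat H^{-1/2}$, where $\hat H=\sqrt{HH'}$. Hence
$Z''\le\hat H$.

\emph{A lower bound on $Z''$.} For all four choices of signs,
$Z''+e^{\pm t\pm t'}=(Z+e^{\pm t})\odot(Z'+e^{\pm t'})\ge0$. So
$M=\hat H-Z''$ obeys $0\le M\le\hat H+e^{\pm t\pm t'}$, that is,
$M^{1/2}(\hat H+e^{\pm t\pm t'})^{-1}M^{1/2}\le1$. The average of the
four inverses is
\[
 \tfrac12\phi(\cosh(t+t'))+\tfrac12\phi(\cosh(t-t')),\qquad
 \phi(c)=\frac{c+\hat H}{1+\hat H^2+2c\hat H}.
\]
Since $\hat H\ge1$, $\phi$ is convex, and this average is at least
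$\phi(CC')$. Thus $M\le1/\phi(CC')$, and Lemma~\ref{lem:scalar1} gives
\begin{equation}
 -Z''\le\frac{1+CC'\hat H}{CC'+\hat H}\le\ell .
 \label{eq:lower}
\end{equation}

\emph{A sum of six positive terms.} Let $u,u'$ act on each joint
eigenspace of $(t,t')$ in $\cY_i''$ as the numbers from
Lemma~\ref{lem:scalar2}. For $v=(\eta,\bar\zeta,Y)$ in the product datum,
put $w=(\eta,-\bar\zeta,uY)$ and $w'=(\eta,-\bar\zeta,u'Y)$. Consider
\begin{align*}
 \mathcal S={}&(\mathsf A\odot\mathsf Q')\Bigl(\frac{v+w}2\Bigr)
 +(\mathsf B\odot\mathsf Q')\Bigl(\frac{v-w}2\Bigr)
 +(\mathsf Q\odot\mathsf A')\Bigl(\frac{v+w'}2\Bigr)
 +(\mathsf Q\odot\mathsf B')\Bigl(\frac{v-w'}2\Bigr)\\
 &+(\mathsf Q\odot\mathsf Q')\Bigl(\frac{w+w'}2\Bigr)
 +(\ell+Z'')\Bigl(\frac{w-w'}2\Bigr).
\end{align*}
Each argument lies in the blocks on which its form is defined, and each
term is nonnegative. The first four forms are $-\mathsf Z''$ plus a
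block-diagonal operator. The last two are $+\mathsf Z''$ plus a
block-diagonal operator. By the parallelogram law, the $\mathsf Z''$
parts add up to
\[
 -\tfrac12[\mathsf Z''(v)+\mathsf Z''(w)]
 -\tfrac12[\mathsf Z''(v)+\mathsf Z''(w')]
 +\tfrac12[\mathsf Z''(w)+\mathsf Z''(w')]=-\mathsf Z''(v).
\]
On $\fh\otimes\fh'$, the block-diagonal parts of the first, third and
fifth forms are $T^\dagger T\otimes1$, $1\otimes T'^\dagger T'$ and
$1-T^\dagger T\otimes1-1\otimes T'^\dagger T'$. They add up to the
identity, and the conjugate block behaves in the same way. On $\cY''$
the six parts are $e^tF'$, $e^{-t}F'$, $Fe^{t'}$, $Fe^{-t'}$, $FF'$ and
$\ell$. With their arguments they produce $\mathcal C$ of
Eq.~\eqref{eq:cost}. Therefore
\[
 \mathcal S=\|\eta\|^2+\|\zeta\|^2+\langle Y,\mathcal CY\rangle
 -\mathsf Z''(v)\le\mathsf Q''(v).
\]
Finally, $\mathsf Q'\ge c_0\diag(0,0,F')$ bounds the first two terms of
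$\mathcal S$ below by
\[
 \frac{c_0}4\bigl\langle Y,F'[e^t(1+u)^2+e^{-t}(1-u)^2]Y\bigr\rangle
 \ge c_0\Bigl\langle Y,\frac{F'}{2C}Y\Bigr\rangle .\qedhere
\]
\end{proof}

\section{The regularized problem has a Gaussian maximizer}
\label{sm:max}

Until further notice $0\le\gamma_i<1/2$. Parties of weight zero are
counted as environment and carry no variable $\sigma_i$. Fix
$\epsilon>0$, and let $\cN$ be the self-dual channel that applies a
centered Gaussian random displacement of covariance $\epsilon\id$. Write
$X_i=\sigma_i^{\gamma_i}$ and $X=\bigotimes_iX_i$, and let $\hat n$ be
the photon-number operator.

Let $B$ be either the projector onto a centered Gaussian vector, or
$B=e^{-R^\top\Theta R}e^{-s\hat n}$ with real $\Theta\ge0$ and $s>0$. In
both cases $B$ is compact, and $B$ and $B^\dagger$ map into the Schwartz
vectors. For the second case, note that in suitable canonical
coordinates $e^{-R^\top\Theta R}$ is a product of one-mode factors
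$e^{-a(q^2+p^2)}$ and $e^{-aq^2}$ with $a\ge0$. For unit vectors $f$,
consider
\[
 b(f,\bm\sigma)=\langle Bf|\cN(X)|Bf\rangle .
\]
Call a point with $b>0$ \emph{stationary} if each of
$f,\sigma_1,\ldots,\sigma_k$ is optimal when the others are held fixed.

\begin{theorem}[Gaussian maximizer]\label{thm:max}
The function $b$ has exactly one maximizer, up to the phase of $f$. It is
centered and Gaussian, with faithful $\sigma_i$, and it is the only
centered Gaussian stationary point.
\end{theorem}

\begin{proof}
\emph{Stationary points.} Write $b=\Tr\tau_iX_i$, where $\tau_i\ge0$
depends on the other variables. At a stationary point, the equality case
of H\"older's inequality and the variational principle give
\begin{equation}
 \tau_i=b\,\sigma_i^{1-\gamma_i},\qquad B^\dagger\cN(X)Bf=bf .
 \label{eq:euler}
\end{equation}
The operator $\tau_i$ is an average, with a strictly positive density,
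of all displacements of a nonzero positive operator. Displacements act
irreducibly, so $\tau_i$ and $\sigma_i$ are faithful.

Also $\sigma_i\le\tau_i/b\le[\cN(|Bf\rangle\langle Bf|)]_{A_i}/b$, so
$\sigma_i$ has finite moments of all orders. By the inequality
$\|M^aM'^a\|\le\|MM'\|^a$ for positive operators and $0\le a\le1$,
$(1+\hat n)^m\sigma_i^a$ is bounded for all $m$ and all $a>0$. Hence
any polynomial in the quadratures times $\sigma_i^a$ is compact. By
Eq.~\eqref{eq:euler}, $f$ is a Schwartz vector.

Let $\mathcal V$ be a Stinespring isometry of $\cN$, and put
$T=b^{-1/2}X^{1/2}\mathcal VB$, $\Xi=Tf$ and $\varkappa=0$.
Equation~\eqref{eq:euler} says that $\Xi$ has marginals $\sigma_i$ and
that $T^\dagger\Xi=f$.

\emph{The second variation.} Take curves of unit vectors $f(\theta)$ and
of admissible $X_i(\theta)$ through such a point, twice differentiable
in norm. Write $\dot f=\eta$ and $\dot X_i=X_i^{1/2}Y_iX_i^{1/2}$ at
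$\theta=0$. If
\begin{equation}
 -\Tr\sigma_i^{1-\gamma_i}\ddot X_i=\langle Y_i,FY_i\rangle
 \label{eq:curves}
\end{equation}
for every $i$, then the Leibniz rule, Eq.~\eqref{eq:euler} and
$\re\langle f,\ddot f\rangle=-\|\eta\|^2$ give
\begin{equation}
 \ddot b/b=-Q(\eta,Y).
 \label{eq:hessian}
\end{equation}
The terms of $Q$ that contain $\Xi$ are matrix elements of
$b^{-1}B^\dagger\cN(X)B$ with one or two factors $X_i$ replaced by
$\dot X_i$. We read them in this way, so they are defined for all bounded
$\dot X_i$ and are continuous in operator norm.

Two kinds of curve satisfy Eq.~\eqref{eq:curves}. Drop the index $i$,
and let $p=1/\gamma$ and $x_m=s_m^\gamma$.

(a) Let $Y$ be a finite Hermitian matrix with $\Tr\sigma Y=0$, and
normalize $X+\theta X^{1/2}YX^{1/2}$ in the Schatten $p$-norm. The first
derivative of the norm vanishes, and the second is
\[
 \sum_{ml}x_mx_l\,\frac{x_m^{p-1}-x_l^{p-1}}{x_m-x_l}\,|Y_{ml}|^2
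 =\langle Y,FY\rangle .
\]
So $\ddot X=-\langle Y,FY\rangle X$.

(b) Let $X(\theta)=e^{i\theta h}Xe^{-i\theta h}$, with $h$ a Hermitian
polynomial of degree at most two in the quadratures. This curve is
smooth in norm by the moment bounds. Here $Y=2i\sinh(\gamma t)h$, and
\begin{equation}
 -\Tr X^{p-1}\ddot X=\sum_{ml}|h_{ml}|^2(x_m-x_l)(x_m^{p-1}-x_l^{p-1})
 =\langle Y,FY\rangle\le2\|h\sigma^{1/2}\|_2^2 .
 \label{eq:unitary}
\end{equation}
The last inequality holds term by term after symmetrizing in $m,l$, and
so applies to any Hermitian matrix $h$.

\emph{A global maximizer.} Along a maximizing sequence, pass to weak
limits of $f$ and weak operator limits of the $X_i$. The limits satisfy
$\|f\|\le1$, $X_i\ge0$ and $\|X_i\|_{1/\gamma_i}\le1$. The tensor product
converges weakly and $Bf$ converges in norm, so the supremum is attained.
It is positive, and homogeneity forces all the norms to equal one. Fix
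any maximizer $(f,\bm\sigma)$. By curves of type (a), its datum has
$Q\ge0$ when $\fh=f^\perp$ and $\cY_i$ consists of the matrices on the
first $L$ eigenvectors of $\sigma_i$ with $\Tr\sigma_iY=0$, for any $L$.

\emph{A Gaussian stationary point.} On Gaussian arguments, $b$ tends to
zero as the means and covariances leave every compact set. To see this,
note that Gaussian states with diverging parameters tend weakly to zero,
as their overlaps with coherent states show. If this happens to $f$,
then $\|Bf\|\to0$. Otherwise $f$ converges along a subsequence and some
$\sigma_i$ tends weakly to zero. So does $X_i$, by Jensen's inequality,
and $0\le X\le X_i\otimes\id$.

Thus $b$ has a maximum over centered Gaussian arguments. That point is
stationary, because the optimal choice of one variable, given centered
Gaussian values of the others, is centered and Gaussian.

Now let $(f',\bm\sigma')$ be any centered Gaussian stationary point, with
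value $b'$. Displacing its entries independently by $\bm\xi$ changes the
value to $b'e^{-q(\bm\xi)}$, where $q$ is a quadratic form. The decay
just proved makes $q$ positive definite. Take
$\fh'=\operatorname{span}\{R_af'\}$, and let $\cY_i'$ be the span of the
quadratures of $A_i$. Since $t'$ is invertible on $\cY_i'$, every
$(\eta,Y)$ with Hermitian $Y$ is tangent to a displacement. By
Eq.~\eqref{eq:hessian}, $Q'$ is positive definite. The space is
finite dimensional, so $Q'(\eta,Y)\ge c_0\langle Y,F'Y\rangle$ with
$c_0>0$.

\emph{Mixing the two points.} Let $J=R^\top\Omega R'=\sum_iJ_i$, where
$J_i$ involves the modes of party $i$. The unitary
$U_\theta=e^{i\theta J}$ rotates $(R,R')$ by the angle $\theta$. It
commutes with $B\otimes B$, and $\cN\otimes\cN$ is covariant under it. The
doubled objective is therefore constant along
\[
 U_\theta(f\otimes f'),\qquad
 e^{i\theta J_i}(X_i\otimes X_i')e^{-i\theta J_i}.
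\]
Equations~\eqref{eq:euler} hold for the product point, so
Eq.~\eqref{eq:hessian} gives $Q''(\eta,Y)=0$ for $\eta=iJ(f\otimes f')$
and $Y_i=2i\sinh(\gamma_it'')J_i$.

Define $(\tilde\eta,\tilde Y)$ in the same way after subtracting the
means from the unprimed quadratures. Use the means in $f$ for
$\tilde\eta$ and those in $\sigma_i$ for $\tilde Y_i$, and call the
shifted local generators $\tilde J_i$. Then
\[
 (\eta,Y)=(\tilde\eta,\tilde Y)+(f\otimes\eta',\id\otimes Y'),\qquad
 \tilde\eta\in f^\perp\otimes\fh',\quad\eta'\in\fh',\quad Y'\in\cY'.
\]
Since $T^\dagger\Xi=f$ and $t\id=0$, every cross term of $Q''$ between
the two summands contains one of the vanishing means. The second summand
contributes $Q'(\eta',Y')\ge0$. Hence $Q''(\tilde\eta,\tilde Y)\le0$.

In $\tilde J_i$, replace each shifted unprimed quadrature by
$\Pi_L(R_a-m_{a,L})\Pi_L$. Here $\Pi_L$ projects onto the first $L$
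eigenvectors of $\sigma_i$, and $m_{a,L}$ makes the mean zero.
Lemma~\ref{lem:tensor} applies to the resulting vector $Y^{(L)}$. As
$L\to\infty$, the truncated quadratures times $X_i$ converge in operator
norm, by compactness. Multiplied by $\sigma_i^{1/2}$, they converge in
Hilbert--Schmidt norm. With the bound in Eq.~\eqref{eq:unitary}, this
gives $Q''(\tilde\eta,Y^{(L)})\to Q''(\tilde\eta,\tilde Y)$. By Fatou's
lemma,
\[
 0\ge Q''(\tilde\eta,\tilde Y)\ge
 c_0\Bigl\langle\tilde Y,\frac{F'}{2C}\tilde Y\Bigr\rangle .
\]
Thus $\tilde Y=0$, which means $[\tilde J_i,X_i\otimes X_i']=0$.

Let $\tilde\sigma_i$ be $\sigma_i$ displaced to zero mean. We have shown
that $\tilde\sigma_i\otimes\sigma_i'$ is invariant under
$e^{i\theta J_i}$. At $\theta=\pi/2$ this unitary exchanges the factors
up to parity, which fixes $\sigma_i'$. Hence $\tilde\sigma_i=\sigma_i'$.
The Gaussian operators $B^\dagger\cN(X)B$ and $B^\dagger\cN(X')B$ then
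have equal covariances, so the leading eigenvector $f$ is a displacement
of $f'$. The maximal value is therefore $b'e^{-q(\bm\xi)}$ for some
$\bm\xi$, and maximality forces $\bm\xi=0$.
\end{proof}

Define
$N^\epsilon(\psi)=\sup_{\bm\sigma}\langle\psi|\cN(X)|\psi\rangle$, also
for unnormalized vectors. It is invariant under displacements. Since
$\cN(X)$ is an average of admissible products, for unit vectors
\begin{equation}
 0\le N_\bg(\psi)-N^\epsilon(\psi)\le\|\cN(\psi)-\psi\|_1 .
 \label{eq:noise}
\end{equation}
The right side tends to zero with $\epsilon$, uniformly on compact sets
of states. Put $e^\epsilon(\Gamma)=-\log N^\epsilon(\psi_\Gamma)$, a
continuous nonnegative function, and let $G^\epsilon(V)$ be its minimum
over the seeds of $V$.

Theorem~\ref{thm:max}, with $B$ the projector onto $\psi_\Gamma$, shows
that the optimal $\sigma_i$ for $\psi_\Gamma$ are centered, faithful and
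Gaussian. The product of the optimizers for $\psi_\Gamma$ and
$\psi_{\Gamma'}$ satisfies Eq.~\eqref{eq:euler} and is stationary for
$\psi_\Gamma\otimes\psi_{\Gamma'}$. The same theorem then gives
\begin{equation}
 e^\epsilon(\Gamma\oplus\Gamma')=e^\epsilon(\Gamma)+e^\epsilon(\Gamma').
 \label{eq:pureadd}
\end{equation}

\section{Supporting planes for the covariance problem}
\label{sm:planes}

For two parties, supporting planes come from an explicit formula for the
entropy of a seed \cite{GA1,GA2}. We obtain them from a uniqueness
statement instead.

\begin{lemma}[Unique seed]\label{lem:unique}
For every real symmetric $W>0$, the function
$e^\epsilon(\Gamma)+\Tr W\Gamma$ has exactly one minimizer among pure
covariances.
\end{lemma}

\begin{proof}
Its sublevel sets are compact, so minimizers exist. Let $\Gamma,\Gamma'$
be two of them, with vectors $\psi,\psi'$ and optimal products $X,X'$.

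To $\Gamma$ we attach the following datum. Put $b=N^\epsilon(\psi)$,
$T=b^{-1/2}X^{1/2}\mathcal V$ and $\Xi=T\psi$. Let $\cY_i$ be the span of
the quadratures of $A_i$. Let $\fh=\operatorname{span}\{R_a\psi\}$ be the
one-particle space over the vacuum $\psi$, with creation operators
normalized by $a^\dagger(\eta)\psi=\eta$. Finally, set
\[
 \varkappa(\eta,\zeta)=\langle\Xi,Ta^\dagger(\eta)a^\dagger(\zeta)\psi\rangle .
\]
The displaced vector
$f(\theta)=e^{-\theta^2\|\eta\|^2/2}e^{\theta a^\dagger(\eta)}\psi$ has
$\dot f=\eta$ and $\ddot f=-\|\eta\|^2\psi+a^\dagger(\eta)^2\psi$. If the
$\sigma_i$ are displaced as well, the Leibniz rule gives
Eq.~\eqref{eq:hessian} for $b=\langle f|\cN(X)|f\rangle$, now with this
$\varkappa$. Displacement invariance of $N^\epsilon$ makes $\theta=0$ a
maximum, so $Q\ge0$. Likewise $Q'\ge0$, and Lemma~\ref{lem:tensor} gives
$Q''\ge0$.

For pure covariances $\Gamma''$ of the doubled system, define the smooth
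function
\[
 \Psi(\Gamma'',\theta)=\log\langle\psi_{\Gamma''}|
 (\cN\otimes\cN)\bigl(U_\theta(X\otimes X')U_\theta^\dagger\bigr)
 |\psi_{\Gamma''}\rangle-\Tr(W\oplus W)\Gamma''.
\]
It is invariant under parity of the primed modes combined with
$\theta\mapsto-\theta$. On the fixed set of this symmetry, where
$\Gamma''$ is block diagonal and $\theta=0$, it is maximal at
$\Gamma\oplus\Gamma'$. So $(\Gamma\oplus\Gamma',0)$ is a critical point,
and the second derivative of $\Psi$ along a curve through it depends only
on the tangent.

Along $(U_\theta(\psi\otimes\psi'),\theta)$ the function $\Psi$ is
constant. The tangent of the state is
$\eta=iJ(\psi\otimes\psi')\in\fh\otimes\fh'$. Write its Schmidt
decomposition as $\eta=\sum_j\lambda_j\eta_j\otimes\eta_j'$. The Gaussian
curve
\[
 \chi(\theta)\propto\exp\Bigl[\theta\sum_j\lambda_j
 a^\dagger(\eta_j)\otimes a'^\dagger(\eta_j')\Bigr]\psi\otimes\psi'
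\]
has the same tangent, and
$\langle\Xi'',T''\ddot\chi\rangle=-\|\eta\|^2+\varkappa''(\eta,\eta)$.
Along $(\chi(\theta),\theta)$ the first term of $\Psi$ is even in
$\theta$. Its second derivative is $-Q''(\eta,Y)\le0$, where
$Y_i=2i\sinh(\gamma_it'')J_i$.

The marginals of $\chi(\theta)$ are obtained from $\psi$ and $\psi'$ by
heating mode $j$ to the symplectic eigenvalue
$(1+\theta^2\lambda_j^2)/(1-\theta^2\lambda_j^2)$. Since $W>0$, the
second derivative of $\Tr(W\oplus W)\Gamma''$ is strictly positive unless
$\eta=0$. The total second derivative vanishes, so $\eta=0$. Then
$U_{\pi/2}$ fixes $\psi\otimes\psi'$, and $\Gamma=\Gamma'$.
\end{proof}

\begin{lemma}[Supporting plane]\label{lem:plane}
Let $V+i\Omega>0$. There are $W\ge0$ and a pure $\Gamma_*\le V$ such that
\begin{equation}
 \Tr W(V-\Gamma_*)=0,\qquad
 e^\epsilon(\Gamma)+\Tr W(\Gamma-\Gamma_*)\ge e^\epsilon(\Gamma_*)
 =G^\epsilon(V)\quad\text{for all pure }\Gamma .
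 \label{eq:plane}
\end{equation}
Moreover $G^\epsilon(V)\ge G^\epsilon(V_1)+G^\epsilon(V_2)$ for every
splitting of the modes into two groups.
\end{lemma}

\begin{proof}
Let $m(W)$ be the minimum in Lemma~\ref{lem:unique}. It is concave. Since
the minimizer is unique, Danskin's theorem shows that $m$ is
differentiable, with the minimizer as its gradient. Williamson's theorem
provides a pure $\Gamma_0<V$. For $s>0$,
\[
 m(W)-\Tr WV+s\log\det W\le
 e^\epsilon(\Gamma_0)-\Tr W(V-\Gamma_0)+s\log\det W ,
\]
so the left side has a maximum at some $W_s>0$. Its minimizer $\Gamma_s$
obeys $V-\Gamma_s=sW_s^{-1}$. Thus $\Gamma_s\le V$ and
$\Tr W_s(V-\Gamma_s)=2ds$.

Comparing $\Gamma_s$ with $\Gamma_0$ gives
$\Tr W_s(V-\Gamma_0)\le e^\epsilon(\Gamma_0)+2ds$, so $W_s$ stays bounded
as $s\downarrow0$. Any limit point $(W,\Gamma_*)$ satisfies the first
equality and the inequality in Eq.~\eqref{eq:plane}. For $\Gamma\le V$
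these give $e^\epsilon(\Gamma)\ge e^\epsilon(\Gamma_*)$, so $\Gamma_*$ is
an optimal seed. We have also shown that
\begin{equation}
 G^\epsilon(V)=\sup_{W>0}\,[m(W)-\Tr WV].
 \label{eq:dual}
\end{equation}

For $W=W_1\oplus W_2$, the unique minimizer is invariant under parity of
the second group, and hence block diagonal. Equation~\eqref{eq:pureadd}
then gives $m(W_1\oplus W_2)=m(W_1)+m(W_2)$. Restricting
Eq.~\eqref{eq:dual} to such $W$ proves the last claim.
\end{proof}

\section{The weighted bound and the proof of Theorem~\ref{thm:main}}
\label{sm:main}

We use the following result of Gao and Adesso.

\begin{lemma}[Ref.~\cite{GA2}, Lemma S4]\label{lem:K}
Let $\bm r$ be a canonical quadrature vector, and let $z$ be a centered
real Gaussian vector with covariance $\Sigma\ge0$, possibly singular.
Then $v\mapsto\mathbb E\,e^{-|z|^2/4}\|e^{z^\top\bm r/2}v\|^2$ is the
closed form $\|K^{1/2}v\|^2$ of an operator
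$K=a\,e^{\bm r^\top\Theta\bm r/2}$, with $a>0$ and real $\Theta\ge0$.
\end{lemma}

\subsection{Weights below one half}

Assume first that $V+i\Omega>0$, and take $W,\Gamma_*$ from
Lemma~\ref{lem:plane}. Write $\Gamma_*=SS^\top$ with $S$ symplectic, and
apply Lemma~\ref{lem:K} with $\bm r=S^{-1}R$ and $\Sigma=4S^\top WS$. For
a Gaussian unit vector $\psi$ with covariance $\Gamma$ and mean $\xi$,
Jensen's inequality gives
\[
 \|K^{1/2}\psi\|^2=\mathbb E\exp\Bigl[z^\top S^{-1}\xi
 +\tfrac14z^\top S^{-1}(\Gamma-\Gamma_*)S^{-\top}z\Bigr]
 \ge e^{\Tr W(\Gamma-\Gamma_*)} .
\]
If $\Gamma=\Gamma_*$ and $W\xi=0$, the expectation equals one. By
Eq.~\eqref{eq:plane}, $W(V-\Gamma_*)=0$, so this applies to the displaced
seeds that make up $\rho_V$. Hence $\Tr\rho_VK=1$.
Equation~\eqref{eq:plane} also yields
\begin{equation}
 N^\epsilon(v)\le e^{-G^\epsilon(V)}\|K^{1/2}v\|^2
 \label{eq:weighted}
\end{equation}
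for all Gaussian vectors $v$.

Apply Theorem~\ref{thm:max} to $B=K^{-1/2}e^{-s\hat n}$; the scalar
factor in $K$ is immaterial. The maximum of $N^\epsilon(Bf)$ over unit
vectors is attained at a Gaussian $f$, where Eq.~\eqref{eq:weighted}
bounds it by $e^{-G^\epsilon(V)}$. Letting $s\downarrow0$ gives
$N^\epsilon(K^{-1/2}f)\le e^{-G^\epsilon(V)}\|f\|^2$ for every $f$. So
Eq.~\eqref{eq:weighted} holds for all vectors, with the right side
infinite outside the domain of $K^{1/2}$.

For any ensemble $\mu$ of $\rho_V$, monotone convergence applied to
bounded truncations of $K$ gives $\int\|K^{1/2}\psi\|^2\dd\mu=1$. Thus
$\int N^\epsilon\dd\mu\le e^{-G^\epsilon(V)}$. Let $\epsilon\downarrow0$.
By Eq.~\eqref{eq:noise}, $G^\epsilon\to G_\bg$, and dominated convergence
gives $\int N_\bg\,\dd\mu\le e^{-G_\bg(V)}$. This proves
$E^{\rm c}_\bg(\rho_V)\ge G_\bg(V)$, and hence Eq.~\eqref{eq:main}.
Equation~\eqref{eq:super} is the limit of the inequality in
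Lemma~\ref{lem:plane}.

For general $V$, random displacements turn any ensemble of $\rho_V$ into
one of $\rho_{V+s\id}$ without changing $N_\bg$. So
$E^{\rm c}_\bg(\rho_V)\ge G_\bg(V+s\id)$. As $s\downarrow0$, optimal seeds
of $V+s\id$ accumulate at seeds of $V$, which gives
$G_\bg(V+s\id)\to G_\bg(V)$. Both Eqs.~\eqref{eq:main}
and~\eqref{eq:super} therefore extend to all $V$. When $V=V_1\oplus V_2$,
product seeds and product states $\sigma_i$ give the reverse of
Eq.~\eqref{eq:super}.

\subsection{The remaining weights}

For $\gamma,\gamma'>0$ we have
$\|\sigma^\gamma-\sigma^{\gamma'}\|\le\sup_{0\le x\le1}|x^\gamma-x^{\gamma'}|$.
The expectation in Eq.~\eqref{eq:N} is thus continuous in the positive
weights, uniformly in $\psi$ and $\bm\sigma$. This extends the results to
$[0,\frac12]^k$. The error caused by the noise is also uniform in
$\bm\sigma$. So Theorem~\ref{thm:max} shows that centered Gaussian
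$\sigma_i$ suffice for $N_\bg(\psi_\Gamma)$ throughout this cube.

Let $\bm h=(\frac12,\ldots,\frac12)$. For $\bg\in[\frac12,1]^k$ we have
$N_{\bm1}\le N_\bg\le N_{\bm h}$ on all states. We claim that
\begin{equation}
 N_{\bm h}(\psi_\Gamma)=N_{\bm1}(\psi_\Gamma)
 =\max_{\Gamma_\otimes}\det[(\Gamma+\Gamma_\otimes)/2]^{-1/2}.
 \label{eq:flat}
\end{equation}
The maximum exists because the determinant diverges with
$\|\Gamma_\otimes\|$.

For centered Gaussian $\sigma_i$, the operator
$\bigotimes_i\sigma_i^{1/2}$ has unit Hilbert--Schmidt norm. It therefore
equals $(\det D)^{1/4}\rho_D$ for a covariance $D=\bigoplus_iD_i$. Put
$\tilde D=\Omega D^{-1}\Omega^\top$. Purity of $\Gamma$ gives
$\det(\Gamma+D)=\det D\,\det(\Gamma+\tilde D)$, so
\[
 \langle\psi_\Gamma|\textstyle\bigotimes_i\sigma_i^{1/2}|\psi_\Gamma\rangle
 =\displaystyle\Bigl[\det\frac{\Gamma+D}2\,\det\frac{\Gamma+\tilde D}2\Bigr]^{-1/4}
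 \le\Bigl[\det\frac{\Gamma+D\#\tilde D}2\Bigr]^{-1/2}.
\]
Here $\#$ is the matrix geometric mean, and we used
$\Gamma+D\#\tilde D\le(\Gamma+D)\#(\Gamma+\tilde D)$ \cite{KuboAndo}. If
the symplectic matrix $S_i$ gives the Williamson decomposition of $D_i$,
then $D\#\tilde D=\bigoplus_iS_iS_i^\top$ is a pure product covariance.
The right side is thus a squared overlap with a Gaussian product vector,
which proves Eq.~\eqref{eq:flat}.

It follows that $G_\bg=G_{\bm h}$ on $[\frac12,1]^k$. There
$E^{\rm c}_\bg(\rho_V)\ge E^{\rm c}_{\bm h}(\rho_V)=G_\bg(V)$, and
Theorem~\ref{thm:main} is proved. \qed

\section{Separable fidelity and the star network}
\label{sm:fidelity}

\subsection{Fidelity with a convex hull}

Let $\mathcal P$ be a set of pure states, and put
$o(\psi)=\sup_{\phi\in\mathcal P}|\langle\phi|\psi\rangle|^2$. Then
\begin{equation}
 \sup_{\sigma\in\overline{\operatorname{conv}}\,\mathcal P}\Fid(\rho,\sigma)
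 =\sup_\mu\int o(\psi)\,\dd\mu .
 \label{eq:hull}
\end{equation}
We recall the argument of Refs.~\cite{Streltsov,GA2}. Purify a finite
mixture $\sigma=\sum_jq_j\phi_j$ with orthogonal labels. Each purification
of $\rho$ defines an ensemble $\{p_j,\psi_j\}$ with the same labels, and
its squared overlap with the first is at most $\sum_jp_jo(\psi_j)$ by
Cauchy--Schwarz. Uhlmann's theorem and continuity give ``$\le$''.

Conversely, given $\mu$, choose measurably from a countable dense subset
of $\mathcal P$ a state $\phi(\psi)$ whose squared overlap
$\tilde o(\psi)$ with $\psi$ is nearly $o(\psi)$. Mix these states with
weights proportional to $\tilde o\,\dd\mu$. Purifications on $L^2(\mu)$
show that the fidelity is at least $\int\tilde o\,\dd\mu$.

Taking for $\mathcal P$ the product vectors gives
$F_\Sep(\rho_V)=e^{-G_{\bm1}(V)}$ by Theorem~\ref{thm:main}.
Equation~\eqref{eq:flat} turns this into Eq.~\eqref{eq:sep}, and
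additivity gives multiplicativity. Now apply to both $\psi_\Gamma$ and
$\psi_{\Gamma_\otimes}$ the random displacement that adds $V-\Gamma$ to
the covariance. The outputs are $\rho_V$ and the fully separable state
$\rho_{V-\Gamma+\Gamma_\otimes}$, and the fidelity does not decrease. This
proves Corollary~\ref{cor:sep}.

\subsection{The exponent}

No branch of an LOCC protocol increases the Schmidt rank between $A_i$
and all other nodes. Conversely, the hub can prepare any pure state with
local ranks at most $M_i$ and teleport its parts. So
$F_n(M_1,\ldots,M_k)$ is given by Eq.~\eqref{eq:hull} for
$\rho_V^{\otimes n}$, with
\[
 o(\psi)=\sup\bigl\{\langle\psi|\Pi_1\otimes\cdots\otimes\Pi_k|\psi\rangle:
 \Pi_i\text{ a projector of rank }M_i\bigr\}.
\]
The choice $\sigma_i=\Pi_i/M_i$ shows that
$o\le N_\bg\prod_iM_i^{\gamma_i}$. Theorem~\ref{thm:main} now gives
Eq.~\eqref{eq:oneshot}.

Running protocols side by side gives
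$F_{n+m}(\mathcal R)\ge F_n(\mathcal R)F_m(\mathcal R)$. By Fekete's
lemma, the limit $\mathscr E(\mathcal R)$ in Eq.~\eqref{eq:star} exists,
and $F_n(\mathcal R)\le e^{-n\mathscr E(\mathcal R)}$ for every $n$. The
function $\mathscr E$ is nonnegative and nonincreasing. We have
$\mathscr E(0)=G_{\bm1}(V)$, and Eq.~\eqref{eq:oneshot} gives
$\mathscr E(\mathcal R)\ge\mathscr E(0)-\mathcal R$. Together with time
sharing, this shows that $\mathscr E$ is continuous and convex, with
slopes in $[-1,0]$. Hence
\begin{equation}
 \mathscr E(\mathcal R)=\max_{0\le\gamma\le1}[a(\gamma)-\gamma\mathcal R],
 \qquad a(\gamma)=\inf_{\mathcal R\ge0}[\mathscr E(\mathcal R)+\gamma\mathcal R].
 \label{eq:legendre}
\end{equation}

Equation~\eqref{eq:oneshot} gives $a(\gamma)\ge G_\gamma(V)$. For the
reverse inequality we use dyadic blocks, as in Ref.~\cite{GA2}. The $m$th
largest eigenvalue of a state is at most $1/m$. So, for $\gamma>0$, there
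are projectors $\Pi^{(j)}$ of rank $2^j$ with
$\sigma^\gamma\le\sum_{j\ge0}2^{-\gamma j}\Pi^{(j)}$. Use this for each
party, average over an ensemble, and collect the terms with
$j_1+\cdots+j_k=m$. By Theorem~\ref{thm:main},
\[
 e^{-nG_\gamma(V)}\le\sum_{m\ge0}(m+1)^k\,2^{-\gamma m}
 F_n\Bigl(\frac{m\log2}n\Bigr)
 \le\sum_{m\ge0}(m+1)^k\min\{e^{-na(\gamma)},2^{-\gamma m}\}.
\]
The last sum is at most a polynomial in $n$ times $e^{-na(\gamma)}$. Thus
$a(\gamma)=G_\gamma(V)$ for $0<\gamma\le1$.

Jensen's inequality gives $G_\gamma\le\gamma E_{\rm tot}$, so also
$a(0)=0=G_0$. Since $G_\gamma$ is constant for $\gamma\ge1/2$,
Eq.~\eqref{eq:legendre} becomes Eq.~\eqref{eq:star}. The same bound,
together with $G_\gamma/\gamma\to E_{\rm tot}$ from
Corollary~\ref{cor:vn}, shows that the exponent is positive exactly for
$\mathcal R<E_{\rm tot}$.

Finally, let $\mathcal R>E_{\rm tot}$ and take a seed attaining
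$E_{\rm tot}$. The typical projectors $\Pi_i$ of the marginals of its
$n$th tensor power can be chosen within the budget, and
$1-\langle\bigotimes_i\Pi_i\rangle\le\sum_i(1-\langle\Pi_i\rangle)\to0$.
Using the ensemble of displaced seeds in Eq.~\eqref{eq:hull} gives
$F_n(\mathcal R)\to1$. This completes the proof of
Theorem~\ref{thm:star}. \qed

\end{document}
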